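# Homophily estimation in weighted networks with parameter-dependent support and the random assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariate-assisted $\beta$-model when the parameters move an endpoint of the edge distribution, as happens for uniform, Pareto and shifted gamma weights. If the density behaves like $t^{\alpha-1}$ at distance $t$ from the endpoint, $0<\alpha<2$, the minimax rate for the homophily parameter in a network of $n$ nodes is $n^{-1/2-1/\alpha}$. A convex program attains this rate without knowing the density. When the density jumps at the endpoint, a linear programming estimator is asymptotically normal at rate $n^{-3/2}$, with no bias term and an explicit variance. The proof uses Aldous's solution of the random assignment problem.

## 1 Introduction

Estimating homophily in the presence of degree heterogeneity requires handling one nuisance parameter per node. Graham (2017) did this for binary edges by adding covariates to the $\beta$-model of Chatterjee, Diaconis and Sly (2011). Wang, Zhang and Yan (2022) allow the weight $a_{ij}$ to follow a general distribution indexed by
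$$\pi_{ij}=\beta_i+\beta_j+z_{ij}^T\gamma .$$
Their moment estimator recovers $\gamma$ at rate $n^{-1}$, which they describe as nearly optimal for bounded parameters. The same rate appears in the likelihood theory of Fernández-Val and Weidner (2016), and Wu, Wang and Yan (2026) carry the moment method over to bipartite networks. In regular dense models, not knowing $\beta$ affects the bias and the variance, but not the rate.

The framework of Wang, Zhang and Yan imposes smoothness only on the mean function. It therefore includes models such as $a_{ij}\sim\mathrm{Uniform}(0,e^{\pi_{ij}})$, whose support depends on the parameters. What is the best rate for $\gamma$ in such a model, and is it still unaffected by the node parameters?

With finitely many parameters, endpoint regression is well understood. Linear programming estimators go back to Aigner and Chu (1968). They converge faster than the square root rate and have non-normal limits (Smith, 1994; Knight, 2001; Chernozhukov, 2005). Smooth nonparametric boundaries are treated by Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). Closest in spirit to our results, Reiß and Selk (2017) find intermediate rates and normal limits for integrals of a boundary curve. These analyses use either a fixed dimension or localization in the design. Neither is available in a network, where every two node parameters share an observation.

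In this paper, we answer both questions for densities with boundary exponent $\alpha\in(0,2)$. The minimax rate is $n^{-1/2-1/\alpha}$. This is the geometric mean of the moment rate $n^{-1}$ and the rate $n^{-2/\alpha}$ available when $\beta$ is known. We also find the limit law of the maximum likelihood estimator for uniform, Pareto and shifted exponential weights. It is normal, and twice the log-likelihood ratio converges to $2\chi_p^2$ instead of $\chi_p^2$. None of these results restricts the size of the parameters.

The profile likelihood turns out to be the value of a random assignment problem. We rely on the description of its optimizer by Aldous (2001) and Bandyopadhyay (2011); see Salez and Shah (2009) for a related local approximation. Our main technical step is to determine how the optimizer responds to a deterministic perturbation of relative size $n^{-1/2}$. This differs from the fluctuations of the optimal cost, studied recently by Mordant (2026).

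Section 2 gives the model and Section 3 the estimators. Section 4 states the main theorems, Section 5 applies them, and Section 6 lists open questions. All proofs are in the Appendix.

## 2 Covariate-assisted $\beta$-model with a moving endpoint

We observe a weight $a_{ij}$ and a deterministic covariate $z_{ij}\in\mathbb R^p$ for each of the $N=n(n-1)/2$ edges $e=\{i,j\}$, with $p$ fixed. For a known strictly monotone function $\varphi$, we assume
$$y_{ij}:=\varphi(a_{ij})=\beta_i+\beta_j+z_{ij}^T\gamma+\epsilon_{ij},\tag{1}$$
where the errors $\epsilon_{ij}\ge0$ are independent with common density $f$ and distribution function $F$.

**Example 1** (Scale families). If $a_{ij}$ is Pareto with lower endpoint $e^{\pi_{ij}}$ and index $\lambda$, then $\log a_{ij}$ satisfies (1) with exponential errors of rate $\lambda$. If $a_{ij}$ is uniform on $(0,e^{\pi_{ij}})$, then $-\log a_{ij}$ satisfies (1) with standard exponential errors and parameters $(-\beta,-\gamma)$.

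**Example 2** (Location families). Take $a_{ij}=\pi_{ij}+\epsilon_{ij}$ with gamma errors of shape $\alpha$. For instance, $a_{ij}$ may be a transmission time and $\pi_{ij}$ its smallest possible value.

## 3 Parameter estimation

Let $\mathcal C$ be the space of arrays $w\in\mathbb R^N$ with $\sum_{j\ne i}w_{ij}=0$ for every $i$. The orthogonal projection of the covariates onto $\mathcal C$ is
$$\tilde z_{ij}=z_{ij}-\zeta_i-\zeta_j,\qquad \zeta_i=\frac1{n-2}\Big(\sum_{j\ne i}z_{ij}-\frac1{n-1}\sum_ez_e\Big).$$

For exponential errors, maximizing the likelihood means solving
$$\text{maximize }\sum_{i<j}\pi_{ij}\quad\text{subject to }\pi_{ij}\le y_{ij}\text{ for all }i<j.\tag{2}$$
For any $f$, we write $(\hat\beta,\hat\gamma)$ for a solution of (2). By linear programming duality, the maximum over $\beta$ at a given $\gamma$ is $(n-1)M(\gamma)$, where
$$M(\gamma)=\min_{x\in\mathcal P}\sum_ex_e(y_e-\tilde z_e^T\gamma),\qquad \mathcal P=\Big\{x\ge0:\sum_{j\ne i}x_{ij}=1\text{ for all }i\Big\}.\tag{3}$$
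Thus $\hat\gamma$ maximizes the cost of a cheapest fractional perfect matching.

To handle every boundary exponent, we force the matching to spread its mass. For $n\ge18$, define $M_{\rm sp}$ as in (3), with $\mathcal P$ replaced by
$$\mathcal P_{\rm sp}=\Big\{x\in\mathcal P:\sum_ex_e^2\le n/32\Big\}.$$
Let $\hat\gamma_{\rm sp}$ maximize $M_{\rm sp}$, and let $\hat\beta_{\rm sp}$ solve (2) with $\gamma$ fixed at $\hat\gamma_{\rm sp}$.

Both criteria are concave and neither involves $f$. Under Assumption 1 below they tend to $-\infty$ as $\gamma$ grows, because the constant array $1/(n-1)$ is relatively interior to both feasible sets. Hence maximizers exist. Our results hold for any choice among them.

## 4 Asymptotic properties

True values carry a star, and $\|\cdot\|$ is the Euclidean norm. Put $\Sigma_n=N^{-1}\sum_e\tilde z_e\tilde z_e^T$.

**Assumption 1.** There are constants $C_z,c_z>0$ with $\max_e\|z_e\|\le C_z$ and $\Sigma_n\succeq c_zI_p$.

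**Assumption 2.** The density $f$ is locally absolutely continuous on $(0,\infty)$. For some $\alpha\in(0,2)$ and $t_0>0$, we have $f(t)\asymp t^{\alpha-1}$ and $f'(t)=O(t^{\alpha-2})$ on $(0,t_0]$, and $\int_{t_0}^\infty f'^2/f<\infty$.

### 4.1 Minimax rate

Let $I(g)=\int g'^2/g$, and define the trimmed Fisher information
$$J_n(f)=\inf\Big\{I(g):g\text{ is an absolutely continuous density on }\mathbb R,\ \big(1-\tfrac1{2n}\big)g\le f\Big\}.$$

**Theorem 1.** *Under Assumption 1 there is $c>0$, depending only on $C_z$, such that for every density $f$ and every estimator $\check\gamma$,*
$$\sup_{\|\beta^*\|_\infty\le1,\ \|\gamma^*\|\le1}\mathbb P\Big(\|\check\gamma-\gamma^*\|\ge\frac{c}{n\sqrt{1+J_n(f)}}\Big)\ge\frac13 .$$
*Under Assumption 2, $J_n(f)=O(n^{2/\alpha-1})$, so no estimator has a uniform rate faster than $n^{-1/2-1/\alpha}$.*

The estimator in Theorem 1 may depend on $f$. If $f$ has finite Fisher information, the theorem confirms that $n^{-1}$ cannot be improved.

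**Theorem 2.** *Suppose Assumption 1 holds and $F(t)\asymp t^\alpha$ as $t\downarrow0$, for some $\alpha>0$. Then, uniformly over $(\beta^*,\gamma^*)\in\mathbb R^{n+p}$,*
$$\|\hat\gamma_{\rm sp}-\gamma^*\|=O_p(n^{-1/2-1/\alpha}),\qquad\|\hat\beta_{\rm sp}-\beta^*\|_\infty=O_p\big(n^{-1/\alpha}(\log n)^{1+1/\alpha}\big).$$

A single estimator of $\gamma$ is therefore rate optimal for every density satisfying Assumption 2. The next statement is a standard bound of the type in Smith (1994). With Theorem 1, it shows that not knowing $\beta$ costs a factor of at least $n^{1/\alpha-1/2}$.

**Proposition 1.** *Under the conditions of Theorem 2, if $\beta^*$ is known, then $\gamma^*$ can be estimated with error $O_p(n^{-2/\alpha})$.*

### 4.2 Asymptotic normality of $\hat\gamma$

**Theorem 3.** *Suppose Assumption 1 holds and $f(t)=\lambda+O(t)$ as $t\downarrow0$, where $\lambda>0$. For any sequence of true parameters,*
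$$n^{3/2}\lambda\,\Sigma_n^{1/2}(\hat\gamma-\gamma^*)\xrightarrow{d}N(0,8I_p),\qquad n\lambda\{M(\hat\gamma)-M(\gamma^*)\}\xrightarrow{d}\chi_p^2,$$
*and $\|\hat\beta-\beta^*\|_\infty=O_p(n^{-1}\log^2n)$.*

The constant 8 arises as follows. The gradient of $-M$ at $\gamma^*$ is a sum of covariates over about $n/2$ matched edges, so its variance is about $n\Sigma_n/2$. Moving $\gamma$ by $h$ changes the probability that edge $e$ has nearly zero cost by $\lambda\tilde z_e^Th$. The optimal matching uses such an edge with limiting probability $1/2$, so the gradient changes by $\lambda n^2\Sigma_nh/4$. The sandwich formula gives $8\Sigma_n^{-1}/(\lambda^2n^3)$.

If $\lambda$ is unknown, it can be replaced by $\hat\lambda=\sqrt nN^{-1}\#\{e:y_e-\hat\pi_e\le n^{-1/2}\}$. This is consistent because $\max_e|\hat\pi_e-\pi_e^*|=o_p(n^{-1/2})$.

## 5 Applications

### 5.1 The uniform and Pareto models

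In Example 1 the profile log-likelihood is $\lambda(n-1)M(\gamma)$ plus a constant, with $\lambda=1$ for uniform weights. Theorems 1 and 3 give the following.

**Corollary 1.** *Under Assumption 1, the maximum likelihood estimator of $\gamma$ attains the minimax rate $n^{-3/2}$. It is asymptotically normal with mean $\gamma^*$ and covariance $8\Sigma_n^{-1}/(\lambda^2n^3)$. Twice the log-likelihood ratio for testing $\gamma=\gamma^*$ converges in distribution to $2\chi_p^2$.*

### 5.2 The shifted gamma model

In Example 2 the mean function is affine, so the moment estimator is least squares. Its covariance is exactly $\mathrm{Var}(\epsilon_{12})(N\Sigma_n)^{-1}$.

**Corollary 2.** *Under Assumption 1, the moment estimator is rate optimal if $\alpha>2$. If $\alpha<2$, it is slower than the minimax rate by the factor $n^{1/\alpha-1/2}$. If $\alpha=1$, its covariance is asymptotically $n/4$ times the asymptotic covariance of $\hat\gamma$.*

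## 6 Discussion

When the parameters move the endpoint, the degrees and homophily statistics miss most of the information on $\gamma$, and degree heterogeneity changes the attainable rate. Three questions remain open. We have no limit law for $\alpha\ne1$. We do not know whether another estimator improves on the constant 8. Finally, our upper bounds use identically distributed errors, and a jump whose height depends on $\pi_{ij}$ would need further arguments.

## 7 Appendix

### 7.1 Preliminaries

Constants $C$ may change from line to line, and "w.h.p." means with probability tending to one.

In Sections 7.3 and 7.4, $z_e$ stands for $\Sigma_n^{-1/2}\tilde z_e$, and $Z$ is the $N\times p$ matrix with these rows. Its entries are bounded, its columns lie in $\mathcal C$, and $Z^TZ=NI_p$. Since $\sum_{i<j}x_{ij}(b_i+b_j)=\sum_ib_i$ on $\mathcal P$, our criteria at $\gamma^*+\Sigma_n^{-1/2}h$ equal a constant plus
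$$m(h)=\min_{x\in\mathcal P}\langle x,\epsilon-Zh\rangle,\qquad m_{\rm sp}(h)=\min_{x\in\mathcal P_{\rm sp}}\langle x,\epsilon-Zh\rangle .$$
For fixed $h$ the minimizers are almost surely unique, because a concave function of $\epsilon$ is differentiable almost everywhere. They therefore commute with relabelling of the nodes. Since the law of $\epsilon$ is invariant under relabelling, statistics such as $Z^Tx$ at $h=0$ may be studied by fixing $\epsilon$ and relabelling $Z$ at random.

Write $w_\sigma=(w_{\sigma(i)\sigma(j)})$ and $\rho_i(w)=\sum_{j\ne i}|w_{ij}|$.

**Lemma 1.** *(a) Let $w\in\mathcal C$, let $\sigma$ be a uniform permutation of the nodes, and let $P$ be the projection onto $\mathcal C$. Then $\mathbb Ew_\sigma w_\sigma^T=\|w\|^2P/(N-n)$.*

*(b) Let $\sigma$ permute a set $W$ of nodes uniformly and fix the others. For any real function $\phi$,*
$$\mathrm{Var}\,\phi(\sigma)\le\frac1{2|W|}\sum_{\{i,j\}\subset W}\mathbb E\{\phi(\sigma\circ(i\,j))-\phi(\sigma)\}^2.\tag{4}$$
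*In particular, $\mathrm{Var}\langle w',w_\sigma\rangle\le4\|w\|_\infty^2\sum_i\rho_i(w')^2$ for all arrays $w,w'$.*

*Proof.* In (a), both matrices are invariant under relabelling. Each has entries $a_0,a_1,a_2$ for equal, adjacent and disjoint edges. Both annihilate the indicator of the edges at any node, so $a_0+(n-2)a_1=0$ and $2a_1+(n-3)a_2=0$. They are therefore proportional, and their traces agree.

Inequality (4) is the spectral gap inequality for random transpositions (Diaconis and Shahshahani, 1981). The last claim follows because $(i\,j)$ changes $\langle w',w_\sigma\rangle$ by at most $2\|w\|_\infty\{\rho_i(w')+\rho_j(w')\}$. ∎

The Poisson weighted infinite tree (PWIT) is the rooted tree in which the edge lengths from each vertex to its children form independent rate-one Poisson processes. A random marking of its edges is *invariant* if its joint law with the tree, multiplied by counting measure on the neighbours of the root, is preserved when the root and the chosen neighbour are exchanged. Local limits of uniformly rooted finite graphs are invariant (Aldous and Steele, 2004).

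**Lemma 2** (Aldous, 2001; Bandyopadhyay, 2011). *There is a measurable function $X$ of the PWIT, with the standard logistic law, that has the following property. For each edge, let $X$ and $X'$ be its values on the two rooted trees left by deleting that edge. The edges of length less than $X+X'$ form an invariant perfect matching $\mathcal M$, whose edge at the root has mean length $\pi^2/6$. Any invariant random perfect matching with mean length at most $\pi^2/6$ at the root equals $\mathcal M$ almost surely.*

The construction and uniqueness are Aldous's (Propositions 17 and 18). Measurability is Bandyopadhyay's Theorem 1.

**Lemma 3.** *(a) (Wästlund, 2008) For even $n$ and independent standard exponential costs on the complete graph, the expected minimum cost of a perfect matching tends to $\pi^2/12$.*

*(b) (Bohman and Frieze, 2009) If each node is independently joined to three uniformly chosen other nodes, the resulting graph has a Hamilton cycle w.h.p.*

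The dual of $\min_{x\in\mathcal P}\langle x,c\rangle$ maximizes $\sum_ib_i$ subject to $b_i+b_j\le c_{ij}$. The next lemma uses an expansion argument of the kind in Frieze and Sorkin (2007).

**Lemma 4.** *Suppose $F(t)\asymp t^\alpha$ near zero, and choose $\ell$ with $F(\ell)=30n^{-1}\log n$. W.h.p., for all $c$ with $\|c-\epsilon\|_\infty\le\ell$, every optimal dual satisfies $\|b\|_\infty\le C\ell\log n$, and every optimal $x$ is supported on edges with $c_e\le C\ell\log n$.*

*Proof.* Consider the random graph $\Gamma=\{e:\epsilon_e\le\ell\}$. W.h.p., every set of $k\le n/4$ nodes has at least $2k$ outside neighbours, since failure has probability at most $\sum_{k\ge1}n^{3k}e^{-F(\ell)kn/4}\to0$. Another union bound shows that w.h.p. every set of more than $n/4$ nodes spans an edge.

An optimal $x$ is a doubly stochastic matrix, so its support contains a permutation $\tau$. Complementary slackness gives $b_j+b_{\tau(j)}=c_{j\tau(j)}\ge-\ell$. Put $A_t=\{i:b_i\ge t\}$. If $j$ is a $\Gamma$-neighbour of $A_t$, then $b_j\le2\ell-t$, and so $\tau(j)\in A_{t-3\ell}$. Hence $|A_{t-3\ell}|\ge2|A_t|$ whenever $|A_t|\le n/4$.

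Starting at $t=\max_ib_i$, we reach a set spanning an edge of $\Gamma$ within $\log_2n$ steps. Thus $\max_ib_i\le\ell+3\ell\log_2n$. Also $\min_ib_i\ge-\ell-\max_ib_i$. Complementary slackness gives the claim about $x$. ∎

In the original coordinates, $\hat\beta-\beta^*$ is an optimal dual for the costs $\epsilon_e-z_e^T(\hat\gamma-\gamma^*)$, and likewise for $\hat\beta_{\rm sp}$. Since $\ell\asymp(\log n/n)^{1/\alpha}$, the bounds for $\beta$ in Theorems 2 and 3 follow from those for $\gamma$ and Lemma 4.

### 7.2 Proofs for Theorem 1 and Proposition 1

*Proof of Theorem 1.* We may assume $J_n(f)<\infty$. Put $q=1/(2n)$ and write $f=(1-q)g+qg_1$, where $g,g_1$ are densities and $I(g)\le1+J_n(f)$. Let $G$ be the graph of edges whose errors are drawn from $g_1$. Its expected number of cycles is at most $\sum_{k\ge3}2^{-k}/(2k)\le1/24$. If $D_i$ is the length of the longest path in $G$ starting at $i$, then $\mathbb P(D_i\ge k)\le2^{-k}$.

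Give the $\beta_i$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. We compare $\gamma=0$ with $\gamma=h$.

When $G$ is a forest, solve $b_i+b_j=z_{ij}^Th$ on its edges, with $b=0$ at one node of each component. Then $|b_i|\le C_z\|h\|D_i$, and $w_{ij}=z_{ij}^Th-b_i-b_j$ vanishes on $G$. The data generated by $(\beta,h,\epsilon)$ equal those generated by $(\beta+b,0,\epsilon+w)$.

Translating a density $g$ by $t$ gives squared Hellinger distance at most $t^2I(g)/4$. Given the forest $G$, the squared Hellinger distance between the two data laws is therefore at most $\{\pi^2\|b\|^2+I(g)\|w\|^2\}/4$. Averaging over $G$ and using $\mathbb ED_i^2\le C$, their total variation distance is at most
$$\tfrac1{24}+Cn\|h\|\sqrt{1+J_n(f)} .$$
Take $\|h\|=2c/\{n\sqrt{1+J_n(f)}\}$, with $c$ so small that this is at most $1/3$. Le Cam's testing bound gives the first claim.

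Under Assumption 2, choose $a\asymp n^{-1/\alpha}$ with $F(a)=q$, and take $g(t)\propto f(t)\min(1,t/a)^2$. Then $(1-q)g\le f$ and
$$I(g)\le C\Big(a^{-2}\int_0^at^{\alpha-1}dt+\int_a^{t_0}t^{\alpha-3}dt+1\Big)=O(n^{2/\alpha-1}).\qquad∎$$

*Proof of Proposition 1.* Solve (2) with $\beta=\beta^*$. Let $h$ be the error and, if $h\ne0$, put $v=h/\|h\|$. Then $\sum_ez_e^Tv\ge0$ and $\sum_e(z_e^Tv)^2\ge c_zN$. Boundedness gives $z_e^Tv\ge3\kappa$ on at least $\kappa N$ edges, for a constant $\kappa>0$.

Choose the nearest point $v'$ in a fixed finite $\kappa/C_z$-net of the sphere. The set $A(v')=\{e:z_e^Tv'\ge2\kappa\}$ has at least $\kappa N$ elements, and on it $\kappa\|h\|\le z_e^Th\le\epsilon_e$. There are boundedly many such deterministic sets, and the smallest error on each is $O_p(N^{-1/\alpha})$. ∎

### 7.3 Proofs for Theorem 2

Put $s=n^{-1/\alpha}$. We need two lemmas. The first uses the splitting device of Walkup (1979).

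**Lemma 5.** *There is a constant $C_1$ such that, w.h.p., some $\bar x\in\mathcal P$ satisfies $\|\bar x\|^2\le n/48$ and $\langle\bar x,\epsilon\rangle\le C_1ns$.*

*Proof.* Represent $-\log\{1-F(\epsilon_{ij})\}$ as the minimum of 32 independent exponential variables $W^k_{ij},W^k_{ji}$, $1\le k\le16$, each of mean 32. For each $k$, join every $i$ to the three nodes $j$ with smallest $W^k_{ij}$. By Lemma 3(b), all 16 graphs have Hamilton cycles w.h.p. Let $\bar x$ be the sum of the indicators of these cycles, divided by 32.

The graphs are independent, and each contains a given edge with probability $O(1/n)$. They therefore share $O_p(1)$ edges, and $\|\bar x\|^2=n/64+O_p(1)$.

Let $V_{ik}$ be the third smallest of the $W^k_{ij}$, $j\ne i$. These $16n$ variables are independent, their maximum is $o_p(1)$, and $\mathbb E(nV_{ik})^{2/\alpha}\le C$. W.h.p., every edge chosen by $i$ in graph $k$ has error at most $CV_{ik}^{1/\alpha}$. Chebyshev's inequality now bounds the total cost. ∎

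**Lemma 6.** *Let $x$ attain $m_{\rm sp}(0)$. For $\delta>0$ put $S=\{e:x_e\ge\delta\}$, and let $\Pi$ be the orthogonal projection onto*
$$\{w\in\mathcal C:\ w\text{ is supported on }S,\ \langle w,x\rangle=\langle w,\epsilon\rangle=0\}.$$
*For a sufficiently small constant $\delta$, we have $Z^T\Pi Z\succeq(n/2)I_p$ w.h.p., and the largest absolute entry of $\Pi Z$ is $O_p(n^{1/4})$.*

*Proof.* The total mass of $x$ is $n/2$, and $\langle x,\epsilon\rangle\le C_1ns$ w.h.p. by Lemma 5. Edges with $\epsilon_e>8C_1s$ then carry mass at most $n/8$. W.h.p. there are at most $C_2n$ other edges. With $\delta=1/(8C_2)$, the set $S$ thus carries mass at least $n/4$. By Cauchy–Schwarz, $|S|\ge(n/4)^2/(n/32)=2n$. Hence $\mathrm{tr}\,\Pi\ge n-2$ w.h.p. Also, $S$ always has maximum degree at most $1/\delta$.

Now fix $\epsilon$ and relabel $w=Zv$ at random, for a fixed unit vector $v$. Let $A$ be a symmetric matrix supported on $S\times S$, and let $S_{ij}$ be the set of at most $2/\delta$ edges of $S$ meeting $\{i,j\}$. The squared change in $w_\sigma^TAw_\sigma$ under the transposition $(i\,j)$ is at most
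$$C\sum_{e\in S_{ij}}\Big\{(Aw_\sigma)_e^2+\sum_{e'}A_{ee'}^2\Big\}.$$
Each edge belongs to at most $2n$ sets $S_{ij}$. So (4) and Lemma 1(a) give $\mathrm{Var}(w_\sigma^TAw_\sigma)\le C\,\mathrm{tr}A^2$.

Taking $A=\Pi$ and polarizing in $v$ yields
$$Z^T\Pi Z=\frac N{N-n}(\mathrm{tr}\,\Pi)I_p+O_p(\sqrt n).$$
Taking $A=\Pi1_e1_e^T\Pi$, where $1_e$ is a coordinate vector, yields $\mathbb E(\Pi w_\sigma)_e^4\le C$. A union bound over the $O(n)$ edges of $S$ gives the second claim. ∎

*Proof of Theorem 2.* Fix $K>0$, and put $R=Ks/\sqrt n$ and $t=R/(384C_1s)$. For a unit vector $v$, define
$$\theta=\Pi Zv,\qquad\omega=96t^2\|\theta\|^2/n,\qquad x'=(1-\omega)(x+t\theta)+\omega\bar x .$$
By Lemma 6, w.h.p. and simultaneously for all $v$, we have $n/2\le\|\theta\|^2\le Cn$, $t\|\theta\|_\infty\le\delta$ and $\omega\le1$. Thus $x+t\theta\in\mathcal P$. Since $\theta\perp x$, convexity gives
$$\|x'\|^2\le n/32+t^2\|\theta\|^2-\omega n/96=n/32 .$$
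So $x'\in\mathcal P_{\rm sp}$. Since $\theta\perp\epsilon$ and $\langle\theta,Zv\rangle=\|\theta\|^2$,
$$\langle x',\epsilon\rangle\le m_{\rm sp}(0)+\omega C_1ns,\qquad\langle x',Zv\rangle\ge t\|\theta\|^2-\|Z^Tx\|-C\omega n .$$
For large $n$ we have $CR\le C_1s$, and therefore
$$m_{\rm sp}(Rv)-m_{\rm sp}(0)\le R\|Z^Tx\|-\|\theta\|^2(Rt-192C_1st^2)\le R\Big(\|Z^Tx\|-\frac{K\sqrt n}{1536C_1}\Big).$$
Lemma 1(a) gives $\mathbb E\|Z^Tx\|^2\le Cn$. With probability at least $1-C/K^2-o(1)$, the difference on the left is thus negative for every $v$. By concavity, all maximizers then lie in the ball of radius $R$. ∎

### 7.4 Proofs for Theorem 3

Rescale so that $\lambda=1$. We first reduce to exponential errors. Put $\ell'=n^{-1}\log^3n$. The laws of $\min(\epsilon_e,\ell')$ under $f$ and under the standard exponential density have squared Hellinger distance $O(\ell'^3)=o(1/N)$. The two truncated arrays can therefore be coupled to agree w.h.p. By Lemma 4, the two functions $m(h)$ then agree w.h.p. on $\|h\|\le1/n$. By concavity, it suffices to treat standard exponential errors.

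Let $x(c)$ be the minimizer of $\langle x,c\rangle$ over $\mathcal P$. Fix $u\in\mathbb R^p$ and a constant $B\ge1+\sup_{n,e}|z_e^Tu|$, and put
$$c_e=\epsilon_e-n^{-3/2}(B+z_e^Tu),\qquad c^0_e=\epsilon_e-n^{-3/2}B .$$
Then $x(c)$ attains $m(n^{-3/2}u)$, and $x(c^0)=x(\epsilon)$. Everything proved for $c$ also applies to $c^0$, which is the case $u=0$.

The graph $G=\{e:c_e\le0\}$ contains edges independently, with probabilities $q_e$ satisfying
$$q_e=n^{-3/2}(B+z_e^Tu)+O(n^{-3}),\qquad\sum_eq_ez_e=\tfrac12\sqrt n\,u+o(1).\tag{5}$$
Given $G$ and its costs, the remaining costs are independent standard exponentials.

We next approximate $x(c)$ by a local rule. Call $nc_e$ the length of $e$. For an integer $r$, let $[t]$ be the least positive multiple of $2^{-r}$ that is at least $t$. The *$r$-view* of a vertex is the unlabelled rooted graph formed by the paths from it that have at most $r$ edges, each of length at most $r$, with lengths rounded by $[\cdot]$.

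Fix $\delta\in(0,1/10)$ and put $L=2\log(1/\delta)$. Truncate the variable $X$ of Lemma 2 to $[-L,L]$, and let $X_r$ be its conditional expectation given the $r$-view of the root. By martingale convergence, we can fix $r\ge2L$ with $2^{-r}\le\delta$ and $\mathbb E|X_r-X|\le\delta$.

For an edge $e$ of the complete graph, delete $e$ and evaluate $X_r$ on the views of its two endpoints, using zero if a view is not a tree. Let $\vartheta_e$ be the sum of these two values, and set
$$\psi_e(c)=1\{[nc_e]\le\vartheta_e\}.$$
Below, constants $C$ do not depend on $\delta$, while $O(\cdot)$ terms may.

**Lemma 7.** *The expected number of fractional entries of $x(c)$ is $o(n)$. For all large $n$,*
$$\mathbb E\|x(c)-\psi(c)\|_1\le2\delta n,\tag{6}$$
$$\max_e\big|\mathbb E\{\psi_e(c)\mid e\in G\}-\tfrac12\big|\le C\sqrt\delta,\tag{7}$$
$$\mathbb E\sum_{e\in G}|x_e(c)-\psi_e(c)|\le C\sqrt{\delta n}.\tag{8}$$

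*Proof.* For even $n$, Lemma 3(a) gives $\mathbb Em(0)\le\pi^2/12+o(1)$. Restricting an optimal dual to each set of $n-1$ nodes shows that the expected value for $n$ nodes is at most $n/(n-1)$ times that for $n-1$ nodes. So the bound also holds for odd $n$.

The vertices of $\mathcal P$ have entries in $\{0,\frac12,1\}$ (Balinski, 1965). Root the graph at a uniform node $o$ and mark its edges by $x(c)$. Since $\|nc-n\epsilon\|_\infty\to0$, the lengths converge locally to the PWIT. Every subsequence thus has a further subsequence along which the marks converge to an invariant marking. Moreover, as $c\le\epsilon$,
$$\mathbb E\sum_jx_{oj}(c)\,nc_{oj}=2\mathbb E\langle x(c),c\rangle\le\pi^2/6+o(1).$$
By Markov's inequality no mass escapes to long edges, so the limiting marks sum to one at every vertex. By Fatou's lemma, their mean cost at the root is at most $\pi^2/6$.

In the limit, the edges marked $\frac12$ form disjoint doubly infinite paths. On each path, choose one of the two alternating matchings by an independent fair coin. This gives an invariant perfect matching with the same mean cost, which must be $\mathcal M$. As $\mathcal M$ is determined by the lengths, there are no such paths. Hence $x(c)$ converges locally to $\mathcal M$, which proves the first claim.

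The sum $\sum_j|x_{oj}-\psi_{oj}|=1+\sum_j\psi_{oj}(1-2x_{oj})$ is a uniformly integrable local statistic, almost surely continuous at the limit. The Mecke formula for Poisson processes gives
$$\frac2n\mathbb E\|x(c)-\psi(c)\|_1\to\int_0^\infty\mathbb E\big|1\{t<X+X'\}-1\{[t]\le X_r+X_r'\}\big|\,dt\le3\delta,$$
where primes denote an independent copy. This proves (6).

Put $\eta=\sqrt\delta$. Let $x_e(t)$ and $\psi_e(t)$ be the values obtained when the length of $e$ is set to $t$. Both are nonincreasing in $t$ and independent of $c_e$. Views take countably many values, so $\vartheta_e\to X_r+X_r'$ in total variation, uniformly in $e$. The variable $X+X'$ has a bounded symmetric density, and it differs from $X_r+X_r'$ by more than $\eta$ with probability at most $2\eta$. Hence $|\mathbb E\psi_e(t)-\frac12|\le C\eta$ for $|t|\le\eta$. Edges of $G$ have lengths in $[-\eta,0]$ for large $n$, so (7) follows.

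Adding $2\eta/n$ to all costs at one endpoint of $e$ leaves the optimizer unchanged. It changes the joint law of the other $n-2$ costs at that node by at most $2\eta$ in total variation. Therefore $\mathbb E\{x_e(-\eta)-x_e(\eta)\}\le2\eta$. By monotonicity,
$$\mathbb E(|x_e-\psi_e|\mid e\in G)\le C\eta+\mathbb E(|x_e-\psi_e|\mid0<nc_e\le\eta)\le C\eta+\frac{2n}\eta\mathbb E|x_e-\psi_e| .$$
Multiplying by $q_e\le Cn^{-3/2}$, summing, and using (6) proves (8). ∎

**Lemma 8.** $Z^Tx(c)=Z^Tx(\epsilon)+\frac14\sqrt n\,u+o_p(\sqrt n)$.

*Proof.* Let $U$ be the set of nodes covered by $G$. Then $\mathbb E|U|^4=O(n^2)$, and we may ignore the exponentially unlikely event $|U|>n/2$. For $w=\psi(c)$ or $w=x(c)-\psi(c)$, write
$$Z^Tw=\sum_{e\in G}w_ez_e+\sum_{e\subset U,\ e\notin G}w_ez_e+\sum_{e\not\subset U}w_ez_e=:T_1+T_2+T_3 .$$

*The term $T_2$.* The expected number of edges $e\subset U$ with $0<c_e\le\ell'$ is $O(\log^3n)$. Edges of larger cost are not used by $\psi(c)$, and by Lemma 4 they are w.h.p. not used by $x(c)$. Thus $T_2=O_p(\log^3n)$, and for $w=\psi(c)$ this bound also holds in mean.

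*The term $T_3$.* Given $G$ and its costs, the law of $c$ is invariant under permutations of the nodes outside $U$. We may therefore fix $c$ and apply a uniform permutation $\sigma$ of those nodes to $Z$.

Since the row sums of the covariates vanish, $\mathbb E_\sigma z_{\sigma(e)}$ is $O(|U|/n)$ when $e$ has one endpoint in $U$, and $O(|U|^2/n^2)$ when it has none. Together with Lemma 1(b), this gives
$$\|\mathbb E_\sigma T_3\|\le C\frac{|U|^2}n\max_i\rho_i(w),\qquad\mathbb E_\sigma\|T_3-\mathbb E_\sigma T_3\|^2\le C\sum_i\rho_i(w)^2.\tag{9}$$
Now $\rho_i(w)$ is at most one plus the number of edges at $i$ of length at most $2L$. That number is dominated by a binomial variable of mean $3L$. So the first bound in (9) has expectation $O(\log n)$, and $\mathbb E\rho_i(w)^3\le CL^3$.

*Replacing $x$ by $\psi$.* For $w=x(c)-\psi(c)$, Cauchy–Schwarz and (6) give $\mathbb E\sum_i\rho_i(w)^2\le Cn\sqrt{\delta L^3}$. Using (8) for $T_1$, we conclude that for each $\xi>0$,
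$$\lim_{\delta\downarrow0}\limsup_n\mathbb P\big(\|Z^T\{x(c)-\psi(c)\}\|>\xi\sqrt n\big)=0.\tag{10}$$

*The local statistic.* Put $D=Z^T\{\psi(c)-\psi(c^0)\}$. The bounds on $T_2$ and $T_3$, with (5) and (7), show that for large $n$,
$$\|\mathbb ED-\tfrac14\sqrt n\,u\|\le C\sqrt{\delta n}.\tag{11}$$

To bound the variance, call $e$ short if $n\epsilon_e\le r+1$. Resampling $\epsilon_e$ can change $D$ only if $e$ is short before or after resampling, an event of probability $O(1/n)$. On this event, let $\mathcal N$ consist of $e$ and all edges within distance $2r+2$ of it in the graph of short edges. The size of $\mathcal N$ has bounded moments, and $D$ changes by at most $C|\mathcal N|$.

All affected terms vanish, before and after resampling, unless some edge $e'\in\mathcal N$ has $n\epsilon_{e'}$ within $2Bn^{-1/2}$ of a multiple of $2^{-r}$ in $[0,r+1]$. Given $\mathcal N$, this has probability $O(|\mathcal N|n^{-1/2})$. The Efron–Stein inequality gives
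$$\mathbb E\|D-\mathbb ED\|^2=O(N\cdot n^{-1}\cdot n^{-1/2})=o(n).$$
Combine this with (11) and with (10) for both $c$ and $c^0$, and let $\delta\downarrow0$. ∎

**Lemma 9.** $\Delta_n:=n^{-1/2}Z^Tx(\epsilon)\xrightarrow{d}N(0,I_p/2)$.

*Proof.* Delete the fractional edges of $x(\epsilon)$ and pair their endpoints uniformly at random, leaving one out if $n$ is odd. By symmetry, the result $x'$ is a uniform maximum matching. Lemmas 7 and 1(a) give $Z^T\{x(\epsilon)-x'\}=o_p(\sqrt n)$.

Reveal the edges of $x'$ in random order. When $k$ nodes remain uncovered, they form a uniform $k$-subset, and the next edge $e$ is a uniform pair in it. By Lemma 1(a), the conditional mean of $z_e$ is $O(1/k)$ in $L^2$. By Lemma 1(b), the conditional mean of $z_ez_e^T$ is $I_p+O(k^{-1/2})$ in $L^2$.

The conditional means therefore sum to $O_p(\log n)$, and the conditional covariances sum to $(n/2)I_p+O_p(\sqrt n)$. The increments are bounded, so the martingale central limit theorem applies. ∎

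*Proof of Theorem 3.* The function $\Lambda_n(u)=n\{m(n^{-3/2}u)-m(0)\}$ is concave. By Lemma 8, at each fixed $u$ it has the supergradient
$$-n^{-1/2}Z^Tx(c)=-\Delta_n-u/4+o_p(1).$$
Bounding $\Lambda_n(u)$ by upper and lower Riemann sums along the segment $[0,u]$ gives
$$\Lambda_n(u)=-u^T\Delta_n-\|u\|^2/8+o_p(1).$$
Pointwise convergence in probability of concave functions is uniform on compact sets (Pollard, 1991). Apply this to $\Lambda_n(u)+u^T\Delta_n$. Since $\Delta_n=O_p(1)$, concavity shows that every maximizer satisfies
$$\hat u=-4\Delta_n+o_p(1),\qquad\Lambda_n(\hat u)=2\|\Delta_n\|^2+o_p(1).$$
Lemma 9 now gives both limits. ∎
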